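\documentclass[onecolumn, final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}

\title{A Short Proof of the Frigyik--Gupta Bound\\
on the Bayes Error Given Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Frigyik and Gupta's lower bound on the worst-case
Bayes error given class means and variances. One explicit formula replaces the
theory of the truncated moment problem, and no outside result is used. The
construction extends to three moments and to vector features. For two classes
with any priors, we also show that the two-moment bound is exact.
\end{abstract}

\section{Introduction}

Many classifiers are built from nothing more than the mean and variance of each
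class. These numbers leave the class-conditional distributions largely
undetermined, which raises the question: ``How hard can it be to separate
classes that have the given moments?'' The main theorem of Frigyik and Gupta
\cite{FG} is an explicit lower bound on the worst-case Bayes error, for any
number of classes and any priors. Their idea is to give all the classes an atom
at one common point. They obtain such distributions from Curto and Fialkow's
solution of the truncated moment problem \cite{CF}, and then optimize over the
masses and the location of the atom.

We keep the common atom and simplify the rest. Each class-conditional
distribution is written down by the same formula, and its moments are checked in
one line. The bound follows because a classifier can give the common point only
one label. For two equally likely classes, the best location for that point is
where two intervals touch.

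The simpler proof also shows how good the bound is. Frigyik and Gupta expected
that it could be improved. We show that for two classes it cannot, and that for
three classes it can. These additions are not needed for the proof of their
theorem.

Several earlier results are related. The closest is due to Nishiyama
\cite{Nishiyama}, who found the infimum of the total variation distance between
two distributions on the line with given means and variances. This settles the
case of two equally likely classes, and his extremal distributions also share an
atom. A limiting case of our construction is the classical two-point distribution
that makes the Chebyshev--Cantelli inequality sharp; see \cite{MO,BP,VBC} for
that inequality and its extensions. The touching intervals are the
one-dimensional form of the tangent ellipsoids of Lanckriet et al.\
\cite{Lanckriet}. Our upper bound adapts the midpoint argument of robust
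statistics \cite{SCV,ZJS}, which compares the means of two distributions with
the mean of their overlap. We know of no earlier proof of the full theorem other
than the one in \cite{FG}.

After fixing notation, we prove the theorem in Section \ref{sec:lower} and the
matching upper bound in Section \ref{sec:upper}. Section \ref{sec:compare}
compares the proof with the earlier ones, and we close with some open questions.

\section{Bayes Error and Moments}

Let $\mathcal{X}$ be the feature space and let $\mathcal{Y}=\{1,\ldots,G\}$ be
the set of classes. Class $i$ has prior $p(i)$ and class-conditional distribution
$\nu_i$. The \emph{Bayes error} is the smallest error probability of a measurable
classifier $\hat y:\mathcal{X}\to\mathcal{Y}$:
\begin{equation}\label{eq:bayes}
\E[P_e]=\min_{\hat y}\sum_{i=1}^G p(i)\,\nu_i\{x:\hat y(x)\ne i\}
=1-\int\max_i p(i)p(x|i)\,d\lambda(x).
\end{equation}
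Here $p(x|i)$ is the density of $\nu_i$ with respect to a dominating measure
$\lambda$, and the minimum is attained by choosing at each $x$ a class that
maximizes $p(i)p(x|i)$. We write $\sup\E[P_e]$ for the supremum over all
$\nu_1,\ldots,\nu_G$ with the given moments, the priors being fixed. In
\cite{FG} only combinations of discrete and absolutely continuous measures are
allowed. All the distributions we construct are of that kind.

Unless stated otherwise, $\mathcal{X}=\R$ and class $i$ has given first and
second moments $\gamma_{1,i}$ and $\gamma_{2,i}$. Thus its mean is
$\mu_i=\gamma_{1,i}$ and its variance is
$\sigma_i^2=\gamma_{2,i}-\gamma_{1,i}^2\ge0$. It is equivalent to prescribe the
first two moments about any point $\Delta\in\R$:
\[
m_i=\mu_i-\Delta,\qquad
s_i=\gamma_{2,i}+\Delta^2-2\Delta\gamma_{1,i}=\sigma_i^2+m_i^2 .
\]
The bound is stated in terms of
\begin{equation}\label{eq:f}
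f_i(\Delta)=1-\frac{m_i^2}{s_i}
=\frac{\sigma_i^2}{\sigma_i^2+(\Delta-\mu_i)^2}.
\end{equation}
This expression is undefined if $\sigma_i=0$ and $\Delta=\mu_i$, and there we
set $f_i(\Delta)=1$. Including such points can only raise the lower bound. In
all cases $0\le f_i(\Delta)\le1$ and $f_i(\Delta)s_i=\sigma_i^2$.

\section{Lower Bounds for Worst-Case Bayes Error}\label{sec:lower}

The strategy is to put almost $f_i(\Delta)$ of the mass of class $i$ at $\Delta$,
and to use the remaining mass to restore the mean and the variance. We first
prove the theorem of \cite{FG}, and then apply the same construction to three
moments and to vector features.

\begin{thm}[Frigyik and Gupta]\label{thm:main}
Given the first two moments of $G$ class-conditional distributions on $\R$, let
\[
L(\Delta)=\sum_{i=1}^G p(i)f_i(\Delta)-\max_i\,p(i)f_i(\Delta).
\]
Then
\begin{equation}\label{eq:main}
\sup\E[P_e]\;\ge\;\sup_{\Delta}L(\Delta)\;\ge\;
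(G-1)\sup_{\Delta}\min_i\,p(i)f_i(\Delta).
\end{equation}
If $G=2$ then $L(\Delta)=\min_i p(i)f_i(\Delta)$. If also the priors are equal
and $\sigma_1\ne\sigma_2$, the optimal $\Delta$ is one of
\begin{equation}\label{eq:roots}
\frac{-(\mu_2\sigma_1^2-\mu_1\sigma_2^2)\pm\sigma_1\sigma_2|\mu_1-\mu_2|}
{\sigma_2^2-\sigma_1^2}.
\end{equation}
If instead the two priors are equal and $\sigma_1=\sigma_2$, then
$\Delta=(\mu_1+\mu_2)/2$ is optimal and, provided the denominator is nonzero,
\begin{equation}\label{eq:equalvar}
\sup\E[P_e]\ge\frac{2\sigma_1^2}{4\sigma_1^2+(\mu_1-\mu_2)^2}.
\end{equation}
\end{thm}

\begin{proof}
Fix $\Delta\in\R$ and $0<t<1$, and put $q_i=1-tf_i(\Delta)>0$, so that
$q_is_i=m_i^2+(1-t)\sigma_i^2$. Let $Z=\pm1$ be a fair sign. Let $\nu_i$ be the
distribution of
\begin{equation}\label{eq:X}
X_i=\begin{cases}
\Delta & \text{with probability } 1-q_i,\\[1ex]
\Delta+\dfrac{m_i+\sqrt{1-t}\,\sigma_iZ}{q_i} & \text{with probability } q_i,
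\end{cases}
\end{equation}
where the choice of line is independent of $Z$. It has the required moments,
because
\[
\E[X_i-\Delta]=m_i,\qquad
\E[(X_i-\Delta)^2]=\frac{m_i^2+(1-t)\sigma_i^2}{q_i}=s_i .
\]
Any classifier gives the point $\Delta$ a single label $j$, and errs whenever a
sample from another class equals $\Delta$. Its error probability is therefore at
least
\[
\sum_{i\ne j}p(i)\,tf_i(\Delta)\ge tL(\Delta).
\]
Letting $t\to1$ proves the first inequality in (\ref{eq:main}). The second holds
because $L(\Delta)$ is the sum of the $G-1$ smallest of the numbers
$p(i)f_i(\Delta)$. This also gives the formula for $L$ when $G=2$.

Now take two equally likely classes, so that $L=\frac12\min\{f_1,f_2\}$. Suppose
$\sigma_1+\sigma_2>0$ and put $\kappa=|\mu_1-\mu_2|/(\sigma_1+\sigma_2)$. By
(\ref{eq:f}),
\[
f_i(\Delta)\ge\frac1{1+\kappa^2}
\quad\Longleftrightarrow\quad |\Delta-\mu_i|\le\kappa\sigma_i .
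\]
The radii of these two intervals add up to the distance between their centers,
so the intervals meet only in a common endpoint $\Delta^*$. There
$f_i(\Delta^*)=1/(1+\kappa^2)$ for each class with $\sigma_i>0$. Hence
$\Delta^*$ is the unique maximizer of $L$, and
\begin{equation}\label{eq:opt}
\Delta^*=\frac{\sigma_2\mu_1+\sigma_1\mu_2}{\sigma_1+\sigma_2},\qquad
L(\Delta^*)=\frac12\cdot
\frac{(\sigma_1+\sigma_2)^2}{(\sigma_1+\sigma_2)^2+(\mu_1-\mu_2)^2}.
\end{equation}
If $\sigma_1=\sigma_2$, these are the midpoint and the bound (\ref{eq:equalvar}).
Otherwise, multiplying the numerator and denominator of $\Delta^*$ by
$\sigma_2-\sigma_1$ gives (\ref{eq:roots}), with the sign of $\mu_2-\mu_1$.
Finally, if $\sigma_1=\sigma_2=0$, then $L(\Delta)=0$ unless
$\Delta=\mu_1=\mu_2$, so the midpoint is optimal and (\ref{eq:equalvar}) is
trivial.
\end{proof}

The parameter $t$ lets one formula serve for every $\Delta$. When $\Delta=\mu_i$
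we have $f_i(\Delta)=1$, and a class with positive variance cannot put all its
mass at one point. When $\Delta$ is not one of the means we may take $t=1$. Then
(\ref{eq:X}) becomes the Chebyshev--Cantelli distribution on the two points
$\Delta$ and $\Delta+s_i/m_i$.

The proof used only $\E[Z]=0$ and $\E[Z^2]=1$. The remaining freedom in $Z$ gives
the three-moment bound of \cite{FG}.

\begin{cor}\label{cor:three}
The bound (\ref{eq:main}) still holds if the first three moments of each class
are given, provided that distributions with those moments exist.
\end{cor}

\begin{proof}
If $\sigma_i=0$, the first two moments determine $\nu_i$, so its third moment is
already correct. If $\sigma_i>0$, then $\E[(X_i-\Delta)^3]$ is a nonconstant
affine function of $\E[Z^3]$, and it suffices to show that $\E[Z^3]$ can be any
real number. For $u>0$, let $Z=u$ with probability $1/(1+u^2)$ and $Z=-1/u$
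otherwise. Its first three moments are $0$, $1$ and $u-1/u$, and the last takes
every real value.
\end{proof}

The theorem in \cite{FG} is confined to the line because the truncated moment
problem is harder in higher dimensions. The direct construction carries over.

\begin{cor}\label{cor:vector}
Let $\mathcal{X}=\R^d$, and let class $i$ have mean $\mu_i$ and positive definite
covariance $\Sigma_i$. Then (\ref{eq:main}) holds with $\Delta\in\R^d$ and
\[
f_i(\Delta)=\frac1{1+c_i},\qquad c_i=m_i^T\Sigma_i^{-1}m_i,\qquad
m_i=\mu_i-\Delta .
\]
\end{cor}

\begin{proof}
Again put $q_i=1-tf_i(\Delta)$. The Cauchy--Schwarz inequality gives
$m_im_i^T\preceq c_i\Sigma_i$, so
\[
V_i:=q_i\Sigma_i-(1-q_i)m_im_i^T\succeq
\bigl(q_i-(1-q_i)c_i\bigr)\Sigma_i=(1-t)\Sigma_i\succ0 .
\]
In (\ref{eq:X}), replace $\sqrt{1-t}\,\sigma_iZ$ by a centered Gaussian vector
with covariance $V_i$. Then $X_i-\Delta$ has mean $m_i$ and second moment matrix
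$(m_im_i^T+V_i)/q_i=\Sigma_i+m_im_i^T$, as required. The rest of the proof of
(\ref{eq:main}) is unchanged.
\end{proof}

\section{Upper Bound for Worst-Case Bayes Error}\label{sec:upper}

The lower bound counts only the errors made at one point. For two classes this
loses nothing, as we see by taking $\Delta$ to be the center of mass of their
overlap.

\begin{thm}\label{thm:exact}
Let $G=2$, with any priors, in the setting of Theorem \ref{thm:main} or of
Corollary \ref{cor:vector}. Then
\[
\sup\E[P_e]=\sup_\Delta\,\min_{i=1,2}\,p(i)f_i(\Delta).
\]
\end{thm}

\begin{proof}
Only the inequality $\le$ remains to be shown. Let $\nu_1,\nu_2$ have the given
moments and Bayes error $e>0$. By (\ref{eq:bayes}), the measure $\rho$ with
density $\min_i p(i)p(x|i)$ has total mass $e$. Since $\rho\le p(i)\nu_i$, we
have $0<e\le p(i)$, and $\Delta=e^{-1}\int x\,d\rho$ is well defined. The measure
$\tau_i=\nu_i-\rho/p(i)$ satisfies $0\le\tau_i\le\nu_i$, has total mass
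$1-e/p(i)$, and has $\int(x-\Delta)\,d\tau_i=m_i$. On the line, the
Cauchy--Schwarz inequality gives
\[
m_i^2=\Bigl(\int(x-\Delta)\,d\tau_i\Bigr)^2
\le\Bigl(1-\frac e{p(i)}\Bigr)s_i .
\]
In $\R^d$, the same step with $m_i^T\Sigma_i^{-1}(x-\Delta)$ in place of
$x-\Delta$ gives $c_i^2\le(1-e/p(i))(c_i+c_i^2)$. Either inequality rearranges to
$e\le p(i)f_i(\Delta)$, unless $s_i=0$ or $c_i=0$ respectively. In those cases
$f_i(\Delta)=1$, and the same conclusion follows from $e\le p(i)$.
\end{proof}

With equal priors, $\E[P_e]=\frac12(1-d_{\mathrm{TV}}(\nu_1,\nu_2))$, where
$d_{\mathrm{TV}}$ is the total variation distance. So for $\mu_1\ne\mu_2$ on the
line, Theorem \ref{thm:exact} and (\ref{eq:opt}) recover Nishiyama's sharp
inequality \cite[Theorem 1]{Nishiyama}:
\[
d_{\mathrm{TV}}(\nu_1,\nu_2)\ge
\frac{(\mu_1-\mu_2)^2}{(\sigma_1+\sigma_2)^2+(\mu_1-\mu_2)^2}.
\]

\section{Comparison to Earlier Proofs}\label{sec:compare}

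The table lists the steps of the proof in \cite{FG} and what takes their place in
the proof of Theorem \ref{thm:main}.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{.48\textwidth}|p{.42\textwidth}}
\textbf{Proof in \cite{FG}} & \textbf{Proof above}\\ \hline
Positivity and rank conditions for a Hankel matrix, and two theorems of \cite{CF}
 & Formula (\ref{eq:X})\\
An estimate of the Bayes error summed over all atoms
 & The label of the single point $\Delta$\\
Maximization over a box of admissible atom masses
 & The limit $t\to1$\\
Shift invariance and the transformation of moments
 & Moments taken about $\Delta$ from the start\\
Derivatives of the $f_i$, the intermediate value theorem and a quadratic equation
 & Two touching intervals, which also determine the sign in (\ref{eq:roots})
\end{tabular}
\end{center}

The argument of \cite{Nishiyama} covers only two equally likely classes. It finds
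the extremal pair by solving four moment equations in several sign cases, and it
needs a separate construction for equal means. Its converse uses Lagrange
multipliers on finite supports followed by a discretization, where Theorem
\ref{thm:exact} uses the Cauchy--Schwarz inequality.

One could also obtain the atoms by applying the sharp Chebyshev bound for convex
sets \cite{MO,BP} to the set $\{\Delta\}$. That would leave the construction
inside the cited theorem, whereas (\ref{eq:X}) carries it out.

\section{Discussion and Open Questions}

We have proved the Frigyik--Gupta bound using distributions with at most three
atoms, and shown that for two classes it equals the worst-case Bayes error.

With three classes a single common point is no longer enough. Take equal priors,
means $-1,1,0$ and variances $0,0,1$. Then $L(\pm1)=1/6$, and $L=0$ elsewhere.
But if the third class is uniform on $\{-1,1\}$, the Bayes classifier never
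selects it, and the Bayes error is $1/3$. Is there a useful closed form for the
worst case when $G\ge3$?

Higher moments raise a second question. Corollary \ref{cor:three} and Theorem
\ref{thm:exact} together show that, for two classes on the line, knowing the
third moments does not lower the worst-case Bayes error at all. The construction
does not extend in the same way to fourth moments, because
$\E[Z^4]\ge(\E[Z^2])^2=1$ and so $\E[Z^4]$ cannot be chosen freely. We do not
know whether that case has an equally short solution.

\end{document}
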